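# One entropy identity shows that SGD performs variational inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhari and Soatto (2018) state that the KL divergence between the law of continuous-time stochastic gradient descent (SGD) and its steady-state is a free energy that decreases to zero. We give a short proof that never differentiates a density. The drop in free energy between two times is the mean of a non-negative random variable, which gives monotonicity. The same identity makes the likelihood ratios converge, and the pigeonhole principle identifies their limit. The diffusion matrix may have low rank, and no assumption on a conservative force is needed. Convergence holds whenever the transition law is not purely singular. Some such condition is unavoidable: we construct a loss that meets the original assumptions and has a trajectory whose free energy is constant and positive.

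**Keywords:** stochastic gradient descent, variational inference, Fokker–Planck equation, relative entropy, degenerate noise

## 1 Introduction

Our main result is a short proof of Theorem 5 of Chaudhari and Soatto (2018), according to which SGD minimizes

$$
F(\rho)=\beta^{-1}\,\mathrm{KL}(\rho\,\|\,\rho^{\mathrm{ss}})=\mathbb E_{x\sim\rho}[\Phi(x)]-\beta^{-1}H(\rho)+\text{constant}.
$$

Here $\rho^{\mathrm{ss}}\propto e^{-\beta\Phi}$ is the steady-state and $H$ is the entropy. Let $\rho_t$ be the law of the weights at time $t$, and let $M_t$ be the ratio $\rho_t/\rho^{\mathrm{ss}}$ evaluated along a *stationary* run of SGD. The proof rests on the fact that, for $s\le t$,

$$
\beta F(\rho_s)-\beta F(\rho_t)=\mathbb E\Big[M_s\log\frac{M_s}{M_t}-M_s+M_t\Big]\ \ge\ \mathbb E\big(\sqrt{M_s}-\sqrt{M_t}\big)^2 .
$$

Monotonicity is immediate, and is classical. The harder part is that the limit of $F$ is zero, which the original proof does not establish. For degenerate noise, the routes we know go through Harris operators or the structure theory of positive semigroups. Here the inequality above shows that $\sqrt{M_t}$ is Cauchy, a counting argument shows that its limit is $1$, and Fatou's lemma gives $F\to0$. Beyond basic measure theory, the only outside result is von Neumann's mean ergodic theorem.

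One qualification is necessary. If the original theorem is read as saying that *every* trajectory of finite free energy reaches the steady-state, it is false (Section 4). We prove that reading under a mild condition, which holds as soon as SGD started from fixed weights has a density. All the other assertions are proved with no added hypothesis.

## 2 Background on the diffusion model

For a loss $f=\frac1N\sum_{k}f_k$, learning rate $\eta$ and batch-size $b$, put

$$
D=\frac1N\sum_{k=1}^N(\nabla f_k-\nabla f)(\nabla f_k-\nabla f)^\top,\qquad \beta^{-1}=\frac{\eta}{2b}.
$$

Continuous-time SGD is the diffusion $dx=-\nabla f\,dt+\sqrt{2\beta^{-1}D}\,dW$ on a set $\Omega$, which is either a compact subset of $\mathbb R^d$ or all of it. Its Fokker–Planck equation is

$$
\partial_t\rho=\nabla\cdot\big(\rho\,\nabla f+\beta^{-1}\nabla\cdot(D\rho)\big),\tag{FP}
$$

with no flux through the boundary. As in the original paper, the model is taken to be well posed, and a trajectory of (FP) is the family of laws $\rho_t$ of the weights. We use only that the weights form a time-homogeneous Markov process with continuous paths in $\Omega$. Its transition kernel is denoted $P_t(x,dy)$.

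**Assumption 1 (There is exactly one steady-state).** The process has a unique invariant probability measure $\nu$, and $\nu$ has a positive density $\rho^{\mathrm{ss}}=e^{-\beta\Phi}/Z$.

This is Assumption 3 of Chaudhari and Soatto, together with their definition of $\Phi$. Their Assumption 4 asks that the force

$$
j=-\nabla f+D\nabla\Phi-\beta^{-1}\nabla\cdot D\tag{1}
$$

be divergence-free. We do not need it.

**Definition 2 (Non-singular noise).** Two finite measures *overlap* if they are not mutually singular, that is, if some non-zero measure lies below both. Let

$$
\mu_t(dx,dy)=\nu(dx)\,P_t(x,dy).
$$

The noise is *non-singular* if $\mu_\tau$ overlaps $\nu\otimes\nu$ for some $\tau>0$.

If the noise is singular, each $\mu_t$ is carried by a Lebesgue-null set. Fubini's theorem then gives, for each $t>0$,

$$
P_t(x,\cdot)\ \text{is carried by a Lebesgue-null set, for almost every }x.\tag{2}
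$$

Non-singularity is therefore automatic if SGD started from fixed weights is described by a density.

## 3 The free energy decreases to zero

Set $F(\rho)=\beta^{-1}\int h\log h\,d\nu$ if $h=d\rho/d\nu$ exists, and $F(\rho)=\infty$ otherwise.

**Theorem 3 (SGD minimizes the free energy).** *Under Assumption 1 the following hold.*

*(i) $F\ge0$, with equality only at $\nu$. For every density $\rho$ under which $\Phi$ is integrable,*

$$
F(\rho)=\mathbb E_{x\sim\rho}[\Phi(x)]-\beta^{-1}H(\rho)+\beta^{-1}\log Z .
$$

*(ii) $F(\rho_t)$ is non-increasing along every trajectory of (FP).*

*(iii) If $F(\rho_t)$ is finite at some time, then $F(\rho_t)\to0$ in each of these cases:*

- *(a) the trajectory converges to the steady-state in total variation;*
- *(b) the noise is non-singular;*
- *(c) SGD starts from fixed weights $x$, outside a Lebesgue-null set that depends only on the model.*

The proof is in Appendix B.3. Case (a) says that $F$ converges to its minimum at steady-state; by Pinsker's inequality this condition is also necessary. Case (b) says that every trajectory of finite free energy does reach the steady-state. Case (c) assumes nothing about the noise: from almost every initialization, $F$ either stays infinite forever or decreases to zero.

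### 3.1 The entropy identity

From now on $(X_t)_{t\ge0}$ is the stationary process, with $X_0\sim\nu$, realized on path space. The pair $(X_t,X_{t+r})$ has law $\mu_r$. The shifts $\theta_r$, defined by $X_t\circ\theta_r=X_{t+r}$, preserve the law of $X$. Given a trajectory $\rho_t$, write

$$
h_t=\frac{d\rho_t}{d\nu},\qquad M_t=h_t(X_t).
$$

The inequality $\log z\le z-1$ at $z=\sqrt{q/p}$ gives

$$
\ell(p,q):=p\log\frac pq-p+q\ \ge\ (\sqrt p-\sqrt q)^2,\tag{3}
$$

where $\ell(0,q)=q$, and $\ell(p,0)=\infty$ for $p>0$.

**Lemma 4 (The drop in free energy is an expectation).** *If $F(\rho_s)<\infty$, then $h_t$ exists for all $t\ge s$, and*

$$
\beta F(\rho_s)-\beta F(\rho_t)=\mathbb E\,\ell(M_s,M_t).\tag{4}
$$

*Consequently $\sqrt{M_t}$ converges in $L^2$ to some $Y\ge0$ with $\mathbb EY^2=1$.*

This is proved in Appendix B.1. It remains to show that $Y=1$. The tool for this is the next lemma, proved in Appendix B.2.

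**Lemma 5 (An overlap gives a period).** *If $\mu_\sigma$ and $\mu_{\sigma+r}$ overlap, then $Y\circ\theta_r=Y$ almost surely.*

For non-singular noise, every $\mu_t$ with $t\ge\tau$ shares a fixed amount of mass with the probability measure $\nu\otimes\nu$. Among sufficiently many of them, two must overlap. Since time can be subdivided at will, every $r$ is a period of $Y$, and uniqueness of the steady-state makes $Y$ constant.

### 3.2 Scope of the argument

**Remark 6 (Low-rank noise is allowed).** Suppose that near one interior point the generator is $V_0+\sum_{i=1}^mV_i^2$, with smooth vector fields $V_i$. Suppose also that $V_1,\dots,V_m$ and the iterated Lie brackets of $V_0,\dots,V_m$ span $\mathbb R^d$ at that point. By Hörmander (1967), solutions of (FP) are then smooth for $t>0$ in a neighborhood $U$ of the point. Since $\int P_t(x,U)\,\nu(dx)=\nu(U)>0$, statement (2) fails and the noise is non-singular. In particular, for smooth losses it suffices that $D$ be invertible at a single interior point. This criterion is not used in the proof of Theorem 3.

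**Remark 7 (A positive transition density shortens the proof further).** Suppose $\nu\otimes\nu\ll\mu_\tau$. By Lemma 4, $\sqrt{h_t(x)}-\sqrt{h_{t+\tau}(y)}\to0$ in $\mu_\tau$-measure, and hence in $\nu\otimes\nu$-measure. Evaluating at $(X_t,X'_{t+\tau})$, where $X'$ is an independent copy of $X$, shows that $Y$ equals an independent copy of itself. So $Y=1$, without Lemma 5 or the ergodic theorem.

## 4 Singular noise can prevent convergence

Condition (b) cannot be deleted, even if the assumption $\nabla\cdot j=0$ is restored.

**Example 8 (Three samples on an annulus).** Take $\beta=1$ and $\Omega=\{x\in\mathbb R^2:1\le|x|\le2\}$. Let $\alpha$ be the polar angle, $x^\perp=(-x_2,x_1)$, and $\psi=\alpha+\log|x|$ modulo $2\pi$. Define the smooth losses

$$
f_k(x)=\frac{|x|^2}{2}-\frac1{|x|^2}+\sqrt2\,\cos\Big(\psi+\frac{2\pi k}{3}\Big),\qquad k=1,2,3 .
$$

The noise has rank one and points along logarithmic spirals. It never changes the phase $\chi=\alpha-\log|x|$, which advances at unit speed.

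**Proposition 9 (The free energy can stall).** *In Example 8 the steady-state is unique, $\Phi=|x|^4/4$, and $j=x^\perp$ is divergence-free. Nevertheless*

$$
\rho_t=\rho^{\mathrm{ss}}\,\big(1+\tfrac12\cos(\chi-t)\big)\tag{5}
$$

*is a smooth, positive trajectory of (FP) along which $F$ is a positive constant.*

See Appendix B.4 for the proof. The example locates the gap in the original argument. That argument expresses $-dF/dt$ as the $\rho$-average of the quadratic form of $D$ at $\nabla(\delta F/\delta\rho)$. When $D$ has a kernel, this can vanish for all time away from the steady-state.

## 5 Related work

**Monotonicity of relative entropy.** Chaudhari and Soatto (2018, Appendices B and F.1) differentiate $F$, integrate by parts, and remove a transport term using their Assumption 4. It is classical that no such assumption is needed, either by the H-theorem (Risken, 1996) or by the data-processing inequality (Cover and Thomas, 1991). For monotonicity alone, (4) is about as short as data processing. Its advantage is that it also drives the proof of convergence.

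**Entropy along paths.** The process $M_t$ is the one studied by Fontbona and Jourdain (2016), the closest work on diffusions. They identify the limiting entropy by backward martingale convergence, and show that it vanishes under local ellipticity and regularity hypotheses (their Proposition 1.9). The idea of using differences of relative entropies to produce a Cauchy sequence comes from Barron (1991, 2000), who applied it to martingales and reversible chains. Lemma 4 is a version of his argument.

**Convergence of Markov semigroups.** Convergence in total variation under Assumption 1 and non-singularity is a theorem of Pichór and Rudnicki (2000), proved with the theory of Harris operators. Case (b) follows from it by uniform integrability, so we claim the proof of that case and not its statement. Gerlach and Glück (2017, 2019) simplified and generalized such theorems using the Jacobs–de Leeuw–Glicksberg decomposition and atomic Banach lattices. We borrow their insight that divisibility of the time axis is what excludes periodicity. Lemma 5 is in the spirit of the zero–two law (Ornstein and Sucheston, 1970; Greiner, 1982). Applying these two ideas to the single random variable $Y$ removes the need for operator theory and compactness.

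**Other short arguments.** Doeblin's argument and log-Sobolev inequalities give exponential rates, but each requires a global estimate that Assumption 1 does not supply. Forré (2026) gives an elementary proof of convergence in total variation for discrete-time chains. It assumes that the transition laws become asymptotically equivalent to the steady-state, which in our setting would first have to be proved.

## 6 Discussion

The variational description of SGD needs only the Markov property and a steady-state. Convergence needs in addition that the steady-state be unique and that the noise spread out, and a transition density on any set of positive measure is enough. Our argument gives no rate. It also does not address the separate results of Chaudhari and Soatto on the form of $\Phi$ and on limit cycles. It would be useful to know which architectures satisfy the bracket condition of Remark 6.

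## Appendix A. A unique steady-state is ergodic

This fact is standard, and we include it for completeness. Let $A$ be an event of positive probability with $\mathbf 1_A\circ\theta_t=\mathbf 1_A$ almost surely for each $t$. Put $\varphi(x)=\mathbb P(A\mid X_0=x)$. By the Markov property, $\varphi(X_t)=\mathbb P(A\mid X_s,\ s\le t)$, which tends to $\mathbf 1_A$ in $L^2$. By stationarity, $\|\varphi(X_t)-\mathbf 1_A\|_2$ does not depend on $t$, so it is zero.

Hence $\varphi(X_0)=\varphi(X_t)=\mathbf 1_A$, and so $\varphi\nu/\mathbb P(A)$ is a steady-state. Uniqueness makes $\varphi$ constant, so $\mathbb P(A)=1$. Thus *every shift-invariant random variable is constant*.

Von Neumann's theorem says that the time averages of a strongly continuous semigroup of linear isometries of a Hilbert space converge strongly to the orthogonal projection onto the fixed vectors. The shifts form such a semigroup on $L^2$, because paths are continuous. So for bounded measurable $w$,

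$$
\frac1T\int_0^Tw(X_t)\,dt\ \longrightarrow\ \int w\,d\nu\quad\text{in }L^2.\tag{A1}
$$

## Appendix B. Proofs

### B.1 Lemma 4

For measurable $\varphi\ge0$, the Markov property gives

$$
\mathbb E[M_s\,\varphi(X_t)]=\iint\rho_s(dx)\,P_{t-s}(x,dy)\,\varphi(y)=\int\varphi\,d\rho_t .
$$

Since $X_t\sim\nu$, this shows that $\rho_t\ll\nu$. The choice $\varphi=\mathbf 1\{h_t=0\}$ shows that $M_t>0$ almost surely on $\{M_s>0\}$. Choosing the positive and negative parts of $\log h_t$ gives

$$
\mathbb E[M_s\log M_t]=\beta F(\rho_t),
$$

where the negative part is finite because $h\log h\ge-1/e$. The remaining terms of $\ell(M_s,M_t)$ are $M_s\log M_s$, $-M_s$ and $M_t$. They are integrable, with means $\beta F(\rho_s)$, $-1$ and $1$. This proves (4).

By (3) and (4), $F(\rho_t)$ is non-increasing for $t\ge s$. It is bounded below, so it converges. By (3) and (4) again, $\sqrt{M_t}$ is Cauchy in $L^2$. Its limit has norm one because $\mathbb EM_t=1$. ∎

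### B.2 Lemma 5

Put $g_t=\sqrt{h_t}$. For fixed $u\ge0$, Lemma 4 gives, as $t\to\infty$,

$$
\int\big(g_t(x)-g_{t+u}(y)\big)^2\,\mu_u(dx,dy)=\mathbb E\big(\sqrt{M_t}-\sqrt{M_{t+u}}\big)^2\to0 .
$$

Let $\lambda\neq0$ lie below both $\mu_\sigma$ and $\mu_{\sigma+r}$. Its second marginal is $w\nu$, with $0\le w\le1$ and $\int w\,d\nu>0$. In $L^2(\lambda)$, both $g_{t+\sigma}(y)$ and $g_{t+\sigma+r}(y)$ are within $o(1)$ of $g_t(x)$. Therefore $g_{t+r}-g_t\to0$ in $L^2(w\nu)$, that is,

$$
\mathbb E\Big[w(X_{t+r})\,\big(g_{t+r}(X_{t+r})-g_t(X_{t+r})\big)^2\Big]\to0 .
$$

In $L^2$ we have $g_{t+r}(X_{t+r})\to Y$ and $g_t(X_{t+r})=\sqrt{M_t}\circ\theta_r\to Y\circ\theta_r$. Since $w\le1$, it follows that

$$
\mathbb E\big[w(X_t)\,(Y-Y\circ\theta_r)^2\big]\to0 .
$$

Average over $t\in[0,T]$ and let $T\to\infty$. By (A1) and dominated convergence, $\big(\int w\,d\nu\big)\,\mathbb E(Y-Y\circ\theta_r)^2=0$. ∎

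### B.3 Theorem 3

**(i)** By (3), $\beta F(\rho)=\int\ell(h,1)\,d\nu\ge\int(\sqrt h-1)^2d\nu$. So $F\geq 0$, with equality exactly when $h=1$. The split follows from $\log h=\log\rho+\beta\Phi+\log Z$.

**(ii)** Let $s\le t$. If $F(\rho_s)=\infty$ there is nothing to prove. Otherwise apply (4) and $\ell\ge0$.

**(iii)** Fix $s$ with $F(\rho_s)<\infty$.

*Case (a).* The hypothesis says that $M_t\to1$ in $L^1$. Choose $t_n\to\infty$ along which the convergence is almost sure. Fatou's lemma and (4) give

$$
\beta F(\rho_s)=\mathbb E\,\ell(M_s,1)\le\liminf_n\mathbb E\,\ell(M_s,M_{t_n})=\beta F(\rho_s)-\beta\lim_{t\to\infty}F(\rho_t).
$$

So the limit is zero.

*Case (b).* Let $\lambda_0$ be a measure of mass $a>0$ below both $\mu_\tau$ and $\nu\otimes\nu$. Run its second coordinate forward for time $u$:

$$
\lambda_u(dx,dz)=\int_y\lambda_0(dx,dy)\,P_u(y,dz).
$$

Then $\lambda_u$ has mass $a$, and it lies below both $\mu_{\tau+u}$ and $\nu\otimes\nu$.

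Fix an integer $n\ge1/a$. Given $r>0$, put $\delta=r/n!$. The measures $\lambda_0,\lambda_\delta,\dots,\lambda_{n\delta}$ each lie below the same probability measure, and their masses sum to more than one. So two of them overlap, say $\lambda_{i\delta}$ and $\lambda_{k\delta}$ with $i<k$. Then $\mu_{\tau+i\delta}$ and $\mu_{\tau+k\delta}$ overlap, and Lemma 5 gives $Y\circ\theta_{(k-i)\delta}=Y$. Since $k-i$ divides $n!$, we get $Y\circ\theta_r=Y$.

As $r$ was arbitrary, $Y$ is constant by Appendix A, and so $Y=1$. Hence $M_t\to1$ in $L^1$, and case (a) applies.

*Case (c).* If the noise is non-singular, use case (b). Otherwise (2) shows that, for almost every $x$, $F(P_m(x,\cdot))=\infty$ at every integer time $m\geq1$. By (ii), $F$ is then infinite at all times. So the starting points for which $F$ is ever finite lie in a null set. ∎

### B.4 Proposition 9

Let $v=\nabla\psi=(x+x^\perp)/|x|^2$. The three cosines sum to zero, and the squares of the three corresponding sines average to $1/2$. Hence

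$$
f=\tfrac12|x|^2-|x|^{-2},\qquad D=vv^\top .
$$

The field $v$ is divergence-free and locally a gradient, so $\nabla\cdot D=(v\cdot\nabla)v=\frac12\nabla|v|^2=\nabla|x|^{-2}$. Equation (FP) becomes

$$
\partial_t\rho=\nabla\cdot\big(x\rho+v\,(v\cdot\nabla\rho)\big).
$$

Use the coordinates $u=|x|^2/2\in[\frac12,2]$ and $\chi\in\mathbb R/2\pi\mathbb Z$. The area element is $du\,d\chi$, while $v\cdot\nabla=\partial_u$ and $x\cdot\nabla=2u\,\partial_u-\partial_\chi$. The equation and its no-flux condition read

$$
\partial_t\rho=\partial_u(\partial_u\rho+2u\rho)-\partial_\chi\rho,\qquad \partial_u\rho+2u\rho=0\ \text{ at }u=\tfrac12,\,2.\tag{A2}
$$

Thus $u_t$ is a reflected Ornstein–Uhlenbeck process and $\chi_t=\chi_0+t$. The density proportional to $e^{-u^2}$ is a steady-state, with $\Phi=u^2=|x|^4/4$.

For uniqueness, note that two copies of $u_t$ driven by the same Brownian motion satisfy $|u_t-u'_t|\le e^{-2t}|u_0-u'_0|$. So $u_t$ converges in law, from every start, to the density proportional to $e^{-u^2}$. At the times $t=2\pi m$ we have $\chi_t=\chi_0$. Letting $m\to\infty$ shows that any steady-state is the product of this density and its own $\chi$-marginal. That marginal is invariant under all rotations, so it is uniform.

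Since $D\nabla\Phi=|x|^2v=x+x^\perp$, formula (1) gives $j=x^\perp$, which is divergence-free. Finally, substitution shows that (5) solves (A2), and for every $t$,

$$
F(\rho_t)=\frac1{2\pi}\int_0^{2\pi}\ell\big(1+\tfrac12\cos\chi,\ 1\big)\,d\chi>0 .
$$

∎
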